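# Ex-Ante Fairness Halves the Price of Fair Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Best Arm Identification (BAI) under *ex-ante fairness*: in every round, each arm $a$ must be selected with probability at least $p_a$. The F-TaS algorithm of Russo and Vannella has this property, and it is optimal when fairness is imposed at the stopping time. We show that it is not optimal among ex-ante fair algorithms. The optimal sample complexity is the value of a scheduling problem, in which the possible runs of the algorithm take turns at the informative arms. We prove this lower bound and give an algorithm that attains it. If fairness at the stopping time multiplies the sample complexity by $\rho>1$, then ex-ante fairness multiplies it by strictly less, and by a factor between $\frac12(\rho+1/\rho)$ and $\frac12(\rho+\log\rho)+2$. The lower estimate is sharp, and the upper one is sharp up to an additive constant. We also determine how much of the gain remains when every run must deliver a fixed fraction of the fair rates.

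## I. Introduction

Bandit algorithms often allocate a resource to people while they learn, and it is then natural to promise each arm a minimum selection rate $p_a$. Russo and Vannella [1] brought this promise to BAI with fixed confidence. They impose it at the stopping time $\tau$:
$$\mathbb E_\theta[N_a(\tau)]\ge p_a\,\mathbb E_\theta[\tau]\quad\text{for all }a. \tag{1}$$
They show that $T_p^\star\log(1/\delta)$ samples are then necessary, and that their algorithm F-TaS asymptotically needs no more.

In their main application, wireless scheduling, the base station keeps transmitting after the best user has been found. Users then care about their service at given times, which is also how fairness is defined in regret minimization [3]–[6]. F-TaS is fair in this sense too [1, Prop. V.1]. This raises a question: *among algorithms that are fair in every round, is $T_p^\star$ still the best possible?* Lemma B.1 of [1] asserts that fairness at all fixed times implies (1), which would make the answer yes.

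The answer is no, and an informal example shows why. Let $K$ be even and $p_a=1/K$, so that every pull must be marginally uniform. Suppose two arms are close, the others are far behind, and a short pilot has revealed this. Separating the two leaders takes some number $D$ of pulls, so uniform sampling stops after $KD/2$ rounds.

Now cut this period into $K/2$ blocks of length $D$. Draw one block uniformly at random, spend it on the leaders, and spend the other blocks on the remaining arms. Every pull is still marginally uniform, but the mean stopping time is $(K/2+1)D/2$. Runs that have finished pay the fairness debt of those that have not.

Our contributions are the following.

1. *The characteristic time.* In §IV-A we derive an instance-specific lower bound for ex-ante fair algorithms, with pre-specified or $\theta$-dependent rates. A second-order cone program computes it to any accuracy.
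2. *The price of fairness is halved.* In §IV-B we show that the new characteristic time is strictly below $T_p^\star$ whenever fairness has any price. It equals $T_p^\star/2$ up to a term that is logarithmic in the price, uniformly over the number of arms, the means and the rates.
3. *The cost of protecting every run.* If each run must deliver a fraction $\gamma$ of the fair rates, the factor $1/2$ becomes an explicit $\kappa(\gamma)<1$. It is optimal when the rates sum to one, and $\kappa(1/2)=2/e$.
4. *An optimal algorithm.* In §V we give an algorithm that attains the lower bound. For pre-specified rates it is exactly fair in every round and at every confidence level.

Proofs are in the appendix.

## II. Related Work

The closest work is [1], which extends the lower bound and the Track-and-Stop algorithm of [2]. Gan et al. [7] carry its constraints over to contextual experiments. Other recent work on fair selection constrains the recommended policy rather than the sampling [8], [9]. To our knowledge, F-TaS has the best sample complexity previously known for an ex-ante fair algorithm.

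In regret minimization, minimum rates have been imposed in the long run [3], through the selection probabilities at each round [4], [5], and on every sample path [6]. Sarkar et al. [10] study a price of fairness for welfare across rounds. These works have no stopping time, so the effect studied here does not arise.

Several of our ideas come from elsewhere. The distinction between ex-ante and ex-post guarantees is standard in fair division [11]. Reading a constraint in expectation as a capacity shared by many copies is familiar from Whittle's relaxation [12]. The factor two is the classical gap in mean completion time between sharing a machine and serving jobs one at a time [13]. Our scheduling problem is a fluid open shop [14] in which each job may choose its processing requirements. The change of measure goes back to [15], and the stopping rule to [2], [16].

## III. Problem Setting

### A. Multi-armed bandit model

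There are $K\ge2$ arms, and arm $a$ gives independent $\mathcal N(\theta_a,1)$ rewards. The vector $\theta$ lies in the set $\Theta$ of models with a unique best arm $a^\star$. We write $\Delta_a=\theta_{a^\star}-\theta_a$ and $\Delta_{\min}=\min_{a\ne a^\star}\Delta_a$.

An algorithm may use private randomness. It pulls an arm $a_t$ in every round $t\ge1$ and announces an arm $\hat a$ at a stopping time $\tau$. *It continues to pull arms after $\tau$.* It is $\delta$-PAC if $\mathbb P_\theta(\tau<\infty)=1$ and $\mathbb P_\theta(\hat a\ne a^\star)\le\delta$ for all $\theta\in\Theta$. We consider families of algorithms indexed by $\delta\in(0,1/2)$, and set $L=\log(1/\delta)$.

Let $N(t)$ be the vector of pull counts and $\hat\theta(t)$ the vector of empirical means. We interpolate $N$ linearly and put $N^\delta(t)=N(tL)/L$. Vector inequalities are coordinatewise, and $|n|=\sum_a n_a$.

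For $n\ge0$, the information carried by $n$ is [2]
$$g_\theta(n)=\min_{a\ne a^\star}\frac{\Delta_a^2}{2(n_{a^\star}^{-1}+n_a^{-1})}=\inf_{\lambda}D_\lambda(n),\qquad D_\lambda(n)=\frac12\sum_a n_a(\theta_a-\lambda_a)^2,$$
where $\lambda$ ranges over the models in $\Theta$ whose best arm is not $a^\star$. We drop the subscript $\theta$ when it is clear. The function $g$ is continuous, nondecreasing, concave and positively homogeneous, hence superadditive.

Let $p\ge0$ be a vector of rates. We assume that $|p|<1$, or that $|p|=1$ and all $p_a>0$; otherwise some arm could never be pulled. With $\Sigma_p=\{w\ge p:|w|=1\}$, the characteristic time of [1] is given by
$$1/T_p^\star=\max_{w\in\Sigma_p}g(w).$$
Let $w_p^\star$ be a maximizer; its entries are positive. For $p=0$ we write $T^\star$ and $w^\star$.

This is the normalization of [1, Eq. (3)]. The proof of the lower bound in [1] gives $T_p^\star$, and F-TaS attains $T_p^\star$. The extra factor 2 in the statement of [1, Thm. IV.1] is a misprint, unrelated to our results.

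### B. Ex-ante fairness

**Definition III.1.** An algorithm is *ex-ante fair* if it satisfies the relevant condition below for all $\theta\in\Theta$.

1. *Pre-specified rates:* for all $\delta$, $t$ and $a$,
$$\mathbb P_\theta(a_t=a)\ge p_a. \tag{2}$$
2. *$\theta$-dependent rates*, with $p=p(\theta)$ continuous on $\Theta$: for all $0\le s<t$,
$$\liminf_{\delta\to0}\mathbb E_\theta[N^\delta(t)-N^\delta(s)]\ge p\,(t-s). \tag{3}$$

Note that (2) implies (3). Both conditions allow an individual run to neglect an arm for a long time. The next definition limits this.

**Definition III.2.** For $\gamma\in[0,1]$, an algorithm is *$\gamma$-safe* if, for all $\theta$, $a$, $0\le s<t$ and $\eta>0$,
$$\mathbb P_\theta\big(N_a^\delta(t)-N_a^\delta(s)<\gamma p_a(t-s)-\eta\big)\to0\quad\text{as }\delta\to0.$$

Every algorithm is $0$-safe. With pre-specified rates, F-TaS satisfies (2) and is $1$-safe.

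## IV. Sample Complexity Lower Bound and the Price of Ex-Ante Fairness

### A. Sample complexity lower bound

A *schedule* is a nondecreasing path $x:[0,\infty)\to\mathbb R_+^K$ with $|x(t)|=t$. Its completion time is
$$H_\theta(x)=\inf\{t:g_\theta(x(t))\ge1\}.$$
A *$(p,\gamma)$-lottery* is a random schedule $X$ such that, for all $s\le t$,
$$\mathbb E[X(t)-X(s)]\ge p\,(t-s),\qquad X(t)-X(s)\ge\gamma p\,(t-s)\ \text{ a.s.} \tag{4}$$
The *ex-ante characteristic time* is
$$T_{p,\gamma}=\min\{\mathbb E[H_\theta(X)]:X\text{ is a }(p,\gamma)\text{-lottery}\}.$$
The minimum is attained (App. A). The deterministic schedule $tw_p^\star$, which is the one F-TaS follows, shows that $T_{p,\gamma}\le T_p^\star$.

**Theorem IV.1.** *Every $\delta$-PAC, ex-ante fair, $\gamma$-safe algorithm satisfies, for all $\theta\in\Theta$ and $t>0$,*
$$\liminf_{\delta\to0}\frac{\mathbb E_\theta[\tau]}{L}\ge T_{p,\gamma},\qquad \limsup_{\delta\to0}\mathbb P_\theta(\tau\le tL)\le\frac{t}{T_p^\star}.$$

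The second bound says that an algorithm whose stopping time concentrates cannot beat $T_p^\star$. Any gain must come from spreading the stopping time out.

Although $T_{p,\gamma}$ is defined through laws on paths, it is computable.

**Proposition IV.1.** *Let $m\ge1$ be an integer, $J=m^2+m$ and $h=T_p^\star/m$. Let $V_m$ be the minimum of $h\sum_j j\mu_j$ over probability vectors $(\mu_j)_{j\le J}$ and vectors $(y_{ji})_{i,j\le J}$ in $\mathbb R^K$, subject to*
$$|y_{ji}|=\mu_j,\qquad y_{ji}\ge\gamma\mu_jp,\qquad \sum_jy_{ji}\ge p,\qquad g\Big(h\sum_{i\le j}y_{ji}\Big)\ge\mu_j.$$
*This is a second-order cone program, and $T_{p,\gamma}\le V_m\le T_{p,\gamma}+2T_p^\star/m$.*

### B. The price of ex-ante fairness

Let $\rho=T_p^\star/T^\star$ be the price of fairness of [1], and let $\rho_\gamma=T_{p,\gamma}/T^\star$.

**Theorem IV.2.** *For every $K$, $\theta$ and $p$:*

1. *$\rho_1=\rho$. For each $\gamma<1$, we have $\rho_\gamma<\rho$ if and only if $\rho>1$.*
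2. *The ex-ante price satisfies*
$$\frac12\Big(\rho+\frac1\rho\Big)\ \le\ \rho_0\ \le\ \frac12(\rho+\log\rho)+2. \tag{5}$$

*Moreover, for every $\bar\rho>1$ there are instances with $\rho\to\bar\rho$ and $\rho_0\to\frac12(\bar\rho+1/\bar\rho)$. There are also instances with $\rho\to\bar\rho$ and $\liminf\rho_0\ge\frac12(\bar\rho+\log\bar\rho)-5$.*

For example, a price of $100$ becomes a price between $50$ and $54.4$, whatever the instance. The upper bound comes from an explicit lottery, built from $w^\star$ and $w_p^\star$ alone. Its slowest run completes by time $T_p^\star+(2+\frac12\log\rho)T^\star$. So when $\rho$ is large, even the unlucky runs lose little against F-TaS.

The two ends of (5) are approached in the following situations.

*Case 1: one cheap arm is the bottleneck.* An arm that is easy to discard has a tiny rate. All runs do their main work in parallel and then queue for this arm. This gives the lower end.

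*Case 2: equal gaps and a scarce best arm.* A run can save pulls of the best arm by pulling its rivals more, but this takes time. Early runs therefore use more of the scarce arm and delay all later ones. These delays form a harmonic sum, which is the term $\frac12\log\rho$.

We now restrict what may happen in a single run. For $\gamma\in(0,1)$ define
$$\kappa(\gamma)=\frac1\gamma\Big(1-\frac{1-e^{-\omega}}{\omega}\Big),\qquad\omega=\frac{\gamma}{1-\gamma}.$$

**Theorem IV.3.** *For every $K$, $\theta$, $p$ and $\gamma\in(0,1)$,*
$$\rho_\gamma\le\Big(\sqrt{\kappa(\gamma)\rho}+\frac1{\sqrt{1-\gamma}}\Big)^2.$$
*If $|p|=1$, then also $\rho_\gamma\ge\kappa(\gamma)\rho$.*

The case $|p|=1$ includes uniform and proportional fairness. There, $\rho_\gamma/\rho\to\kappa(\gamma)$ as $\rho\to\infty$. The inequality $e^\omega>1+\omega$ gives $\kappa(\gamma)<1$. Some values are:

| $\gamma$ | $\to0$ | $1/4$ | $1/2$ | $3/4$ | $\to1$ |
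|---|---|---|---|---|---|
| $\kappa(\gamma)$ | $1/2$ | $0.598$ | $2/e$ | $0.911$ | $1$ |

## V. The Draw-and-Stop Algorithm

The algorithm estimates $\theta$ once, draws a schedule from the corresponding optimal lottery, and follows it.

### A. Sampling rule

Set
$$t_0=\lceil\sqrt L\rceil,\qquad \epsilon=\min(1/2,L^{-1/10}),\qquad L'=L\,\frac{1+\epsilon}{1-\epsilon}.$$
Let $\pi_{c,a}=p_a+(1-|p|)/K$ for pre-specified rates, and $\pi_{c,a}=1/K$ for $\theta$-dependent rates.

1. In rounds $t\le t_0$, draw $a_t$ from $\pi(t)=\pi_c$.
2. Round $\hat\theta(t_0)$ to a nearest point $\tilde\theta$ of $L^{-1}\mathbb Z^K$. Draw $X$ from an optimal $(p(\tilde\theta),\gamma)$-lottery for $\tilde\theta$, fixed in advance for each grid point. If some arm is unsampled or $\tilde\theta\notin\Theta$, take $X(t)=t\pi_c$.
3. In round $t=t_0+k$, whether or not the algorithm has stopped, draw $a_t$ from
$$\pi(t)=(1-\epsilon)L'\Big[X\Big(\frac k{L'}\Big)-X\Big(\frac{k-1}{L'}\Big)\Big]+\epsilon\pi_c.$$

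The factor $L'/L$ provides a necessary margin. A run that narrowly missed its target could otherwise wait a long time for useful pulls.

### B. Stopping rule

Let $Z(t)=g_{\hat\theta(t)}(N(t))$, with $Z(t)=0$ if some arm is unsampled or $\hat\theta(t)\notin\Theta$. Stop at the first $t$ such that
$$Z(t)\ge\beta(t,\delta)=\log(3Kt^4/\delta),$$
and announce the empirical best arm.

### C. Sample complexity and fairness guarantees

**Theorem V.1.** *Draw-and-Stop is $\delta$-PAC, ex-ante fair and $\gamma$-safe. For all $\theta\in\Theta$, its sample complexity is finite for every $\delta$, and*
$$\lim_{\delta\to0}\frac{\mathbb E_\theta[\tau]}{L}=T_{p,\gamma}.$$

The proof is unchanged if step 2 uses the lottery of Prop. IV.1 with any $m=m(\delta)\to\infty$.

**Remark V.1.** One may weaken (2) to $\mathbb E_\theta[N_a(t)]\ge p_at$ for all $t$, the property stated in [1, Prop. V.1]. Theorems IV.1–IV.3 and V.1 then hold with the same proofs, after setting $s=0$ in (3) and in the first constraint of (4). Indeed, our lower estimates on the price use only that case, and our explicit lotteries satisfy the stronger constraint.

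## VI. Comparison of Fairness Notions

Russo and Vannella also consider *sample-path fairness*, $\mathbb E_\theta[N_a(\tau)/\tau]\ge p_a$, but give no lower bound for it. Our argument supplies one.

**Proposition VI.1.** *If a $\delta$-PAC algorithm is sample-path fair at $\theta$ along a sequence $\delta\to0$, then $\liminf\mathbb E_\theta[\tau]/L\ge T_p^\star$ along that sequence.*

So both notions of fairness at the stopping time cost at least $T_p^\star$. The same holds for fairness conditional on not having stopped, $\mathbb P_\theta(a_t=a\mid\tau\ge t)\ge p_a$, because summing over $t$ gives (1). Ex-ante fairness costs $T_{p,0}$, which is about half as much when the price is large.

In particular, Lemma B.1 of [1] does not hold as stated. If $\rho>1$ and $\delta$ is small, Draw-and-Stop with $\gamma=0$ satisfies its hypothesis but neither of its conclusions. Its proof applies a bound on $\mathbb E[N_a(t)]$ to $\mathbb E[N_a(t)\mid\tau=t]$. Guarantee (1) for F-TaS is not affected: it follows by optional stopping, since F-TaS has sampling probabilities at least $p$ given the past.

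## VII. Conclusions

Fairness in every round and fairness at the stopping time lead to different sample complexities. We characterized the first, attained it, and showed that it is about half the second when the price of fairness is large.

The results have three limitations. The sample complexity statements are asymptotic in $\delta$. The gain exists only in systems that keep running after the announcement. Finally, the upper bound in (5) uses the Gaussian form of $g$, and its analogue for other reward families is open.

## References

[1] A. Russo and F. Vannella. Fair best arm identification with fixed confidence. arXiv:2408.17313, 2024.

[2] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[3] F. Li, J. Liu and B. Ji. Combinatorial sleeping bandits with fairness constraints. *IEEE Trans. Network Science and Engineering*, 2019.

[4] H. Claure, Y. Chen, J. Modi, M. Jung and S. Nikolaidis. Multi-armed bandits with fairness constraints for distributing resources to human teammates. *HRI*, 2020.

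[5] Y. Chen, A. Cuellar, H. Luo, J. Modi, H. Nemlekar and S. Nikolaidis. Fair contextual multi-armed bandits: Theory and experiments. *UAI*, 2020.

[6] V. Patil, G. Ghalme, V. Nair and Y. Narahari. Achieving fairness in the stochastic multi-armed bandit problem. *JMLR*, 2021.

[7] G. Gan et al. Fairness-aware design for contextual experiments: Guaranteeing reliability and equity in heterogeneous subgroups. arXiv:2611.01867, 2026.

[8] T. Zhu, Y. Wu and Z. Zheng. Selection of the best policy under fairness constraints for subpopulations. arXiv:2605.09945, 2026.

[9] J. Liu, M. Hu, K. Hu, S. Gao and J. Hu. The implementation cost of fairness in service policy selection. arXiv:2609.24072, 2026.

[10] D. Sarkar, S. Dutta and S. Ray Chowdhury. Price of fairness in bandits: A tight minimax characterization. arXiv:2607.13402, 2026.

[11] R. Freeman, N. Shah and R. Vaish. Best of both worlds: Ex-ante and ex-post fairness in resource allocation. *EC*, 2020.

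[12] P. Whittle. Restless bandits: Activity allocation in a changing world. *J. Applied Probability*, 1988.

[13] R. Motwani, S. Phillips and E. Torng. Nonclairvoyant scheduling. *Theoretical Computer Science*, 1994.

[14] T. Gonzalez and S. Sahni. Open shop scheduling to minimize finish time. *J. ACM*, 1976.

[15] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[16] H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.

## Appendix A. Sample Complexity Lower Bound

Schedules have 1-Lipschitz coordinates, so they form a compact metrizable space $\mathcal X$ under locally uniform convergence. The laws of $(p,\gamma)$-lotteries form a closed set. The map $H$ is lower semicontinuous, because $\{H\le t\}=\{g(x(t))\ge1\}$ is closed. Hence the minimum defining $T_{p,\gamma}$ is attained.

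For any lottery, $\mathbb E[X(t)]/t\in\Sigma_p$. Markov's and Jensen's inequalities then give
$$\mathbb P(H\le t)\le\mathbb E[g(X(t))]\le g(\mathbb E[X(t)])\le t/T_p^\star. \tag{6}$$

### A. Limits of correct algorithms

**Lemma A.1.** *Fix $\theta$ and a $\delta$-PAC algorithm. Every sequence $\delta\to0$ has a subsequence along which $(N^\delta,\tau/L)$ converges in law to some $(X,R)$ in $\mathcal X\times[0,\infty]$. Almost surely on $\{R<\infty\}$, we have $g(X(R))\ge1$.*

*Proof.* Convergence along a subsequence follows from compactness. Fix an alternative model $\lambda$ and numbers $B,\eta>0$. Let $S_a(i)$ be the sum of the first $i$ centered rewards of arm $a$. The log-likelihood ratio of $\theta$ against $\lambda$ at time $\tau$ is
$$\ell=D_\lambda(N(\tau))+\sum_a(\theta_a-\lambda_a)S_a(N_a(\tau)).$$
A change of measure gives
$$\mathbb P_\theta\big(\hat a=a^\star,\ \ell\le(1-\eta)L\big)\le e^{(1-\eta)L}\,\mathbb P_\lambda(\hat a=a^\star)\le\delta^\eta.$$
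Also $\mathbb P_\theta(\hat a\ne a^\star)\le\delta$, and $\max_{i\le BL}|S_a(i)|/L\to0$ in probability by Kolmogorov's inequality. Therefore
$$\mathbb P_\theta\big(\tau<BL,\ D_\lambda(N(\tau))<(1-2\eta)L\big)\to0.$$
The set $\{(x,r):r<B,\ D_\lambda(x(r))<1-2\eta\}$ is open, so $(X,R)$ lies in it with probability zero. Take the union over rational $B,\eta$ and a countable dense set of alternatives $\lambda$. ∎

### B. Proof of Theorem IV.1

Apply Lemma A.1 along a sequence attaining the $\liminf$, respectively the $\limsup$. Increments of a schedule are bounded continuous functions on $\mathcal X$, so (3) gives the first constraint in (4). The portmanteau theorem and $\gamma$-safety give the second for rational $s,t$, hence for all $s,t$.

Thus $X$ is a $(p,\gamma)$-lottery, and $H(X)\le R$. It follows that $\liminf\mathbb E_\theta[\tau]/L\ge\mathbb E[R]\ge T_{p,\gamma}$. Likewise, $\limsup\mathbb P_\theta(\tau\le tL)\le\mathbb P(R\le t)\le t/T_p^\star$ by (6). ∎

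### C. Proof of Proposition VI.1

Apply Lemma A.1 along a subsequence attaining the $\liminf$. We may assume $\mathbb E[R]<\infty$, so that $T^\star\le R<\infty$ almost surely. Then $N(\tau)/\tau$ converges in law to $W=X(R)/R$, and $\mathbb E[W]\in\Sigma_p$. Since $R\ge1/g(W)$, two applications of Jensen's inequality give
$$\mathbb E[R]\ge 1/\mathbb E[g(W)]\ge1/g(\mathbb E[W])\ge T_p^\star.\qquad∎$$

### D. Proof of Proposition IV.1

For $x,y,z\ge0$, the constraint $(x^{-1}+y^{-1})^{-1}\ge z$ is equivalent to $x,y\ge z$ together with $(x-z)(y-z)\ge z^2$. So the program is a second-order cone program.

Given a feasible point, draw $j$ with probability $\mu_j$. Move with velocity $y_{ji}/\mu_j$ during $((i-1)h,ih]$ for $i\le J$, and with velocity $w_p^\star$ afterwards. This is a $(p,\gamma)$-lottery with $H\le jh$, so $T_{p,\gamma}\le V_m$.

Conversely, take an optimal lottery and switch every path to velocity $w_p^\star$ at time $mT_p^\star$. Call the result $X'$, with completion time $H'$. Then $H'\le Jh$, and by Markov's inequality
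$$\mathbb E[H']\le T_{p,\gamma}+T_p^\star\,\mathbb P(H>mT_p^\star)\le T_{p,\gamma}+h.$$
Let $A_j=\{\lceil H'/h\rceil=j\}$. Put $\mu_j=\mathbb P(A_j)$ and $y_{ji}=h^{-1}\mathbb E[X'(ih)-X'((i-1)h);A_j]$. This point is feasible by (4) and the concavity and homogeneity of $g$. Its cost is at most $\mathbb E[H']+h$. ∎

## Appendix B. The Price of Ex-Ante Fairness

### A. Two tools

The set $\mathcal C=\{g\ge1\}$ consists of the vectors $n>0$ with
$$n_{a^\star}^{-1}+n_a^{-1}\le\Delta_a^2/2\quad\text{for all }a\ne a^\star. \tag{7}$$
These constraints are linear in the reciprocals $n_a^{-1}$. So for $\alpha\in[0,1]$, $\mathcal C$ contains the harmonic interpolation $n^\alpha$ of $T_p^\star w_p^\star$ and $T^\star w^\star$, defined by
$$\frac1{n_a^\alpha}=\frac{\alpha}{T^\star w_a^\star}+\frac{1-\alpha}{T_p^\star w_{p,a}^\star}. \tag{8}$$
In particular, for $0<\alpha<1$,
$$n^\alpha\le \frac{T^\star w^\star}{\alpha},\qquad n^\alpha\le \frac{T_p^\star w_p^\star}{1-\alpha}. \tag{9}$$
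A run that aims for $n^\alpha$ is therefore short, and it uses little more than its fair share of each arm.

The second tool turns targets into a lottery by treating each arm as a separate queue.

**Lemma B.1.** *Let $w$ and $b$ be probability vectors with positive entries, and let $n:[0,1]\to(0,\infty)^K$ have monotone coordinates. There are schedules $(x_u)_{u\in[0,1]}$ with $\int_0^1x_u(t)\,du=tw$ for all $t$, such that $x_{u,a}(t)\ge n_a(u)$ for $t\ge C_a(u)$, where*
$$C_a(u)=\frac1{b_a}\sum_{0\le j\le ub_a/w_a}n_a\Big(u-j\frac{w_a}{b_a}\Big)\ \le\ \frac{\max_{v\le u}n_a(v)}{b_a}+\frac1{w_a}\int_0^un_a(v)\,dv. \tag{10}$$

*Proof.* Put $\beta_a=w_a/b_a$, and let $C_a=0$ at negative arguments. Run $u$ pulls arm $a$ at rate $b_a$ during $(C_a(u-\beta_a),C_a(u)]$. This interval has length $n_a(u)/b_a$, so the target is met. Let $v(u,t)\le b$ be the resulting vector of rates.

At any time, the runs pulling arm $a$ meet each residue class modulo $\beta_a$ at most once. They therefore have measure at most $\beta_a$. Hence $\bar v(t)=\int_0^1v(u,t)\,du\le w$. Fill the idle time by setting
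$$\dot x_u(t)=v(u,t)+(1-|v(u,t)|)\,\frac{w-\bar v(t)}{1-|\bar v(t)|},$$
with the fraction read as $w$ when $|\bar v(t)|=1$. This is a probability vector, and its average over $u$ is $w$.

For the inequality in (10), bound the largest term of the sum by the maximum. By monotonicity, each other term is at most the average of $n_a$ over an adjacent interval of length $\beta_a$. These intervals are disjoint and lie in $[0,u]$. ∎

If $w\in\Sigma_p$ and $U$ is uniform on $[0,1]$, then $x_U$ is a $(p,0)$-lottery.

### B. Proof of Theorem IV.2, part 1

If $\gamma=1$, then $X(t)/t\in\Sigma_p$ almost surely, so $H\ge T_p^\star$ and $\rho_1=\rho$. Since $H\ge T^\star$ always, $\rho=1$ forces $\rho_\gamma=1$.

Now let $\rho>1$ and $\gamma<1$, and write $w=w_p^\star$. We first find a $C^1$ curve $n(\alpha)\in\mathcal C$, defined for $\alpha$ on both sides of $0$, with $n(0)=T_p^\star w$ and $|n(\alpha)|=T_p^\star-\alpha$.

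If the constraint (7) for some arm $a$ is slack at $T_p^\star w$, subtract $\alpha$ from coordinate $a$. Otherwise all constraints are tight at $T_p^\star w$. They are also tight at $T^\star w^\star$, which minimizes $|n|$ over $\mathcal C$. Then (8) stays in $\mathcal C$ for small negative $\alpha$ as well. The function $|n^\alpha|$ is convex in $\alpha$ and falls from $T_p^\star$ to $T^\star$ on $[0,1]$. Its derivative at $0$ is thus negative, and we reparametrize.

For small $\xi,\varepsilon>0$, let $A=n(\varepsilon)$ and $B=n(-(1-\xi)\varepsilon)$. Put $t_A=|A|$, $t_B=|B|$ and
$$y=\frac{A+B-2t_Aw}{t_B-t_A},\qquad\text{so that }|y|=1.$$
Toss a fair coin between the following two schedules, described by their velocities.

| | on $[0,t_A]$ | on $(t_A,t_B]$ | afterwards |
|---|---|---|---|
| heads | $A/t_A$ | $2w-y$ | $w$ |
| tails | $2w-A/t_A$ | $y$ | $w$ |

The mean velocity is always $w$. The first schedule reaches $A$ at time $t_A$, and the second reaches $B$ at time $t_B$.

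As $\varepsilon\to0$, we have $A/t_A\to w$ and $y\to(2w+\xi n'(0))/(2-\xi)$. Since $w>0$, we can choose $\xi$ and then $\varepsilon$ so that every velocity is at least $\gamma w$. This gives a $(p,\gamma)$-lottery with
$$\mathbb E[H]\le(t_A+t_B)/2=T_p^\star-\xi\varepsilon/2.\qquad∎$$

### C. Proof of Theorem IV.2, part 2

*Lower bound.* By $H\ge T^\star$ and (6),
$$\mathbb E[H]\ge T^\star+\int_{T^\star}^{T_p^\star}\Big(1-\frac t{T_p^\star}\Big)dt=\frac{T^\star}2\Big(\rho+\frac1\rho\Big).$$

*Upper bound.* Rescale $\theta$ so that $T^\star=1$. For $u\in[0,1]$, put
$$t=\rho u,\qquad y=\max(t,\sqrt\rho),\qquad\alpha(u)=\frac1{1+y}.$$
Apply Lemma B.1 with $w=w_p^\star$, $b=w^\star$ and $n(u)=n^{\alpha(u)}$. There are two kinds of arms.

If $\rho w_a\ge w_a^\star$, then $n_a$ is nondecreasing. By (10) and (8),
$$C_a(u)\le n_a(u)\Big(\frac1{w_a^\star}+\frac{t}{\rho w_a}\Big)\le\max\Big(\frac1\alpha,\frac t{1-\alpha}\Big)=1+y.$$

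If $\rho w_a<w_a^\star$, then $n_a$ is nonincreasing and at most $w_a^\star$. By (10) and (9),
$$C_a(u)\le1+\rho\int_0^u\frac{dv}{1-\alpha(v)}=1+t+\psi(t),\qquad\psi(t)=\int_0^t\frac{ds}{\max(s,\sqrt\rho)}.$$

Hence
$$H(x_u)\le1+\max(t,\sqrt\rho)+\psi(t)\le\rho+2+\tfrac12\log\rho.$$
We have $\psi(t)=t/\sqrt\rho$ for $t\le\sqrt\rho$, and $\psi(t)=1+\log(t/\sqrt\rho)$ afterwards. Averaging over $t\in[0,\rho]$ gives
$$\mathbb E[H]\le1+\frac{\rho+1}2+\frac1{2\sqrt\rho}+\frac12\log\rho\le\frac12(\rho+\log\rho)+2.\qquad∎$$

### D. Proof of Theorem IV.2, sharpness

*Case 1.* Let $K=3$, $a^\star=1$ and $q\to0$, with
$$p=\Big(\frac{1-q}2,\frac{1-q}2,q\Big),\qquad\Delta_2^2=8,\qquad\Delta_3^2=\frac2{\bar\rho}\Big(\frac1q+\frac2{1-q}\Big).$$
Then $T_p^\star=\max(\frac1{1-q},\bar\rho)=\bar\rho$ for small $q$. Define $n_3$ by $2+1/n_3=\Delta_3^2/2$, so that $n_3\sim\bar\rho q$. The vector $n=(\frac12,\frac12,n_3)$ lies in $\mathcal C$, and $1\le T^\star\le1+n_3$. Thus $\rho\to\bar\rho$.

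Apply Lemma B.1 with this constant target, $w=p$ and $b=(\frac{1-\sqrt q}2,\frac{1-\sqrt q}2,\sqrt q)$. For $a=1,2$ we have $w_a>b_a$, so $C_a(u)=1/(1-\sqrt q)$. Also $C_3(u)\le n_3/\sqrt q+un_3/q$. Therefore
$$\limsup\rho_0\le\int_0^1\max(1,\bar\rho u)\,du=\tfrac12(\bar\rho+1/\bar\rho),$$
which matches the lower bound in (5).

*Case 2.* The claim is trivial for $\bar\rho<2$, so let $\bar\rho\ge2$. Take $k\to\infty$ suboptimal arms with $\Delta_a^2=2$. Let $m=(\bar\rho-1)k$, $p_{a^\star}=1/m$, and $p_a=(1-1/m)/k$ otherwise. Then $T^\star=(1+\sqrt k)^2$ and $T_p^\star=m+k/(1-1/m)$, so $\rho\to\bar\rho$.

Consider an optimal lottery. At time $H$, some suboptimal arm has $X_a\le H/k$, so (7) gives $X_{a^\star}(H)\ge1+k/H$. Since $\mathbb E[X_{a^\star}(t)]=t/m$, we get $\mathbb E[1+k/H;\,H\le t]\le t/m$. In terms of the quantile function $h$ of $H$,
$$h(u)\ge mu+mk\int_0^u\frac{dv}{h(v)}. \tag{11}$$

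Let $u_0=\sqrt{k/m}\le1$ and $\ell=\log(1/u_0)$. Define
$$f(u)=\min(1,u_0^2/u^2),\qquad F(v)=\int_v^1(1-f).$$
Then $0\le F\le1$ and $F(v)\ge1-v-2u_0$. Split $h=fh+(1-f)h$ and apply (11) to the second part:
$$\int_0^1h\ \ge\ m\int_0^1(1-f(u))\,u\,du+\int_0^1\Big(fh+\frac{mkF}h\Big).$$
The first term equals $m/2-k/2-k\ell$. For $v\ge u_0$, the AM–GM inequality bounds the last integrand below by
$$\frac{2k\sqrt{F(v)}}v\ge\frac{2k(1-v-2u_0)}v.$$
Using $u_0\ell\le1/e$, we obtain
$$T_{p,0}\ge\frac m2+k\ell-4ku_0\ell-\frac52k\ge\frac m2+\frac k2\log\frac mk-4k.$$
Divide by $T^\star\sim k$. This gives
$$\liminf\rho_0\ge\tfrac12\big(\bar\rho-1+\log(\bar\rho-1)\big)-4\ge\tfrac12(\bar\rho+\log\bar\rho)-5.\qquad∎$$

### E. Proof of Theorem IV.3

*Upper bound.* Let $z(u)=e^{-\omega u}/(1-\gamma)$ and $\zeta(u)=\int_0^uz=(1-e^{-\omega u})/\gamma$. Then
$$\gamma\zeta+(1-\gamma)z=1,\qquad\int_0^1\zeta=\kappa(\gamma).$$
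Fix $\alpha\in(0,1)$. Apply Lemma B.1 with $w=w_p^\star$, $b=w^\star$ and $n(u)=z(u)n^\alpha$. By (9) and (10), $x_u(t)\ge z(u)n^\alpha$ at time
$$t(u)=\frac{T^\star}{(1-\gamma)\alpha}+\frac{T_p^\star\zeta(u)}{1-\alpha}.$$
The path $X(t)=\gamma tw_p^\star+(1-\gamma)x_U(t)$ is a $(p,\gamma)$-lottery. Since $t(u)\ge T_p^\star\zeta(u)$, superadditivity gives
$$g(X(t(U)))\ge\gamma\zeta(U)+(1-\gamma)z(U)=1.$$
Hence
$$\rho_\gamma\le\frac1{(1-\gamma)\alpha}+\frac{\kappa(\gamma)\rho}{1-\alpha}.$$
Minimizing over $\alpha$ gives the claim.

*Lower bound.* Let $|p|=1$, so that $g(p)=1/T_p^\star$. Since $p>0$, there is a supergradient $\nu\ge0$ with $g(n)\le\nu\cdot n$ for all $n\ge0$ and $\nu\cdot p=1/T_p^\star$.

For a $(p,\gamma)$-lottery, $Y(t)=X(t)-\gamma tp$ is nondecreasing, with mean $(1-\gamma)tp$. Also $H\le T_p^\star/\gamma$. On $\{H\le t\}$,
$$\nu\cdot Y(t)\ge\nu\cdot Y(H)\ge1-\gamma H/T_p^\star\ge0.$$
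Taking expectations,
$$\mathbb E[1-\gamma H/T_p^\star;\,H\le t]\le(1-\gamma)t/T_p^\star.$$
Let $h$ be the quantile function of $H/T_p^\star$, and $Q(u)=\int_0^uh$. Choosing $t=T_p^\star h(u)$ gives $u-\gamma Q(u)\le(1-\gamma)Q'(u)$ almost everywhere. Multiply by $e^{\omega u}$ and integrate:
$$\frac{\mathbb E[H]}{T_p^\star}=Q(1)\ge\frac1{1-\gamma}\int_0^1ue^{-\omega(1-u)}\,du=\kappa(\gamma).\qquad∎$$

## Appendix C. The Draw-and-Stop Algorithm

### A. Continuity

**Lemma C.1.** *The map $(\theta,p)\mapsto T_{p,\gamma}(\theta)$ is upper semicontinuous.*

*Proof.* Fix $\varepsilon\in(0,1)$. For $(\theta',p')$ close enough to $(\theta,p)$, we have $g_{\theta'}\ge(1-\varepsilon)g_\theta$ and
$$\sum_a\big(p_a'-(1-\varepsilon)p_a\big)_+\le\varepsilon.$$
Indeed, if $|p|<1$, the sum tends to $\varepsilon|p|$. If $|p|=1$, all its terms are eventually positive and it equals $|p'|-1+\varepsilon$.

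So there is a probability vector $v$ with $(1-\varepsilon)p+\varepsilon v\ge p'$. If $X$ is a $(p,\gamma)$-lottery, then
$$X'(t)=\frac{X((1-\varepsilon)^2t)}{1-\varepsilon}+\varepsilon tv$$
is a $(p',\gamma)$-lottery, and $H_{\theta'}(X')\le H_\theta(X)/(1-\varepsilon)^2$. ∎

### B. Proof of Theorem V.1

*Correctness.* Let $\bar r_a(i)$ be the mean of the first $i$ rewards of arm $a$. Suppose the algorithm announces $a\ne a^\star$, and let $i=N_a(\tau)$ and $j=N_{a^\star}(\tau)$. Since $i,j\le\tau$,
$$\bar r_a(i)-\bar r_{a^\star}(j)\ge\sqrt{2(i^{-1}+j^{-1})\log(3Ki^2j^2/\delta)}.$$
For fixed $a,i,j$, this has probability at most $\delta/(3Ki^2j^2)$. The sum over $a,i,j$ is less than $\delta$.

*Concentration.* Let $M(t)=\sum_{s\le t}\pi(s)$. For $t\ge t_0$,
$$M(t)\ge\epsilon t\pi_c+(1+\epsilon)L\,X\big((t-t_0)/L'\big). \tag{12}$$
Put $\eta=\epsilon/10$. Let $\mathcal G_t$ be the event that
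$$N(t)\ge(1-\eta)M(t)\quad\text{and}\quad\|\hat\theta(t)-\theta\|_\infty\le\eta\Delta_{\min}/4.$$
Apply the Azuma–Hoeffding inequality to the martingale $N_a-M_a$ at level $\eta\epsilon t\pi_{c,a}$. Then apply a Gaussian union bound to $\bar r_a(i)$ over $i\ge\epsilon t\pi_{c,a}/2$. This gives
$$\mathbb P_\theta(\mathcal G_t^c)\le C\epsilon^{-2}e^{-c\epsilon^4t},$$
where $C,c>0$ depend only on $\theta$ and $\pi_c$. For small $\delta$ we have $\epsilon^4t_0\ge L^{1/10}$. Hence $\sum_{t\ge t_0}\mathbb P_\theta(\mathcal G_t^c)$ is finite for every $\delta$, and it tends to zero faster than any power of $1/L$.

On $\mathcal G_{t_0}$ and for small $\delta$, we have $\|\tilde\theta-\theta\|_\infty\le\eta\Delta_{\min}/2$. So $\tilde\theta$ has best arm $a^\star$, and $g_\theta\ge(1-\eta)^2g_{\tilde\theta}$.

*Fairness.* With pre-specified rates, $\pi_c\ge p$. By (4), $\pi(t)\ge\gamma p$ almost surely. Also, for $t>t_0$, the mean of $\pi(t)$ given the first $t_0$ rounds is at least $p$. This proves (2). It also proves $\gamma$-safety, because $N-M$ is $o(L)$ in probability on time scales of order $L$.

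With $\theta$-dependent rates, the same bounds hold on $\mathcal G_{t_0}$ for $t>t_0$, with $(1-\epsilon)p(\tilde\theta)$ in place of $p$. Now (3) and $\gamma$-safety follow from $t_0=o(L)$, $\mathbb P_\theta(\mathcal G_{t_0})\to1$ and the continuity of $p$.

*Sample complexity.* Let $g_c=g_\theta(\pi_c)>0$. On $\mathcal G_t$, the empirical best arm is $a^\star$, and
$$Z(t)\ge(1-\eta)^3g_\theta(M(t))\ge\epsilon tg_c/2.$$
For fixed $\delta$, this exceeds $\beta(t,\delta)$ for all large $t$. Therefore $\mathbb E_\theta[\tau]<\infty$.

Now let $\delta$ be small. For $t\ge t_0$ we have $\epsilon t\ge t^{4/5}$, so $\epsilon tg_c/4\ge\log(3Kt^4)$. Define
$$\sigma=\begin{cases}t_0+\lceil L'H_{\tilde\theta}(X)\rceil&\text{on }\mathcal G_{t_0},\\ t_0+\lceil4L/(\epsilon g_c)\rceil&\text{otherwise.}\end{cases}$$
We claim that $Z(t)\ge\beta(t,\delta)$ whenever $t\ge\sigma$ and $\mathcal G_t$ holds. Off $\mathcal G_{t_0}$, this follows from $Z(t)\ge\epsilon tg_c/2$. On $\mathcal G_{t_0}$, superadditivity and (12) give
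$$Z(t)\ge(1-\eta)^5(1+\epsilon)L+\epsilon tg_c/2\ge L+\log(3Kt^4).$$

Thus $\tau\le\sigma+\sum_{t\ge t_0}\mathbf 1_{\mathcal G_t^c}$. Taking expectations, conditioning first on the pilot rounds,
$$\mathbb E_\theta[\tau]\le L'\,\mathbb E_\theta\big[T_{p(\tilde\theta),\gamma}(\tilde\theta);\,\mathcal G_{t_0}\big]+o(L).$$
Since $L'/L\to1$ and $\tilde\theta\to\theta$ uniformly on $\mathcal G_{t_0}$, Lemma C.1 gives $\limsup\mathbb E_\theta[\tau]/L\le T_{p,\gamma}$. Theorem IV.1 gives the reverse inequality. ∎
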